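# Nonparametric Imputation for Block-wise Missing Data: Minimax Rates and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are assembled from several sources, few subjects or none have complete records. We determine when, and how fast, the missing values can be recovered if the records lie on an unknown smooth $d$-dimensional surface in general position. The answer depends on a number $\sigma$, the strength of the missing patterns, which is computed from the variables they share. Under an arbitrary positive missing mechanism, consistent imputation is possible for $d<\sigma$ and impossible for $d>\sigma$. For $d<\sigma$ the local minimax rate is $N^{-s/d}$, where $s$ is the smoothness and $N$ is an explicit function of the pattern sample sizes, which may grow at unrelated speeds. We then show that the threshold moves by exactly one when the data are missing completely at random within unknown strata. The missing values are then identified for $d<\sigma+1$, and in general not otherwise. Beyond $\sigma$ the supports of the observed blocks no longer suffice, and identification comes from their densities. Under missingness completely at random, we estimate the joint distribution consistently throughout this range, also in the presence of Gaussian noise.

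**KEY WORDS**: Block-wise Missing; Identification; Minimax Rate; Nonlinear Factor Model; Semi-supervised Imputation

## 1. INTRODUCTION

Data collected from several sources are often missing in blocks. In the loan data of Lan et al. (2022), five sources produce six missing patterns, and fewer than one applicant in twenty has a complete record. In file matching there is no complete record at all. The classical remedies (Little and Rubin, 2002) rely on assumptions about the missing mechanism. Recent efficiency theory for general patterns (Berrett, 2024; Xu et al., 2025) also requires a positive fraction of complete cases.

Lan et al. (2022) proposed semi-supervised imputation (SSI) for this situation. They connect two subjects when the variables observed for both are close, and extend each variable harmonically over the resulting graph, as in Zhu et al. (2003). Their aims were to avoid a model, to tolerate any mechanism, and to gain accuracy from subjects who lack the variable being imputed. Their theory, however, concerns the average of the imputed values. It restricts the mechanism, and it assumes that subjects who lack the variable receive a vanishing share of the weight. This leaves open when any method can meet the three aims.

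One restriction is unavoidable. Suppose that a bounded variable $X_j$ is missing in some pattern. Multiply the distribution within that pattern by $1+\epsilon\{X_j-E(X_j\mid\text{observed variables})\}$. The observed data do not change, but the mean of $X_j$ does, unless $X_j$ is a function of the observed variables. A natural nonparametric source of such functional relations is the manifold assumption of semi-supervised learning (Belkin et al., 2006), and we adopt it. Bi et al. (2026) train a manifold model on complete cases and find empirically that it is insensitive to the mechanism.

The closest theory without complete cases treats finite-dimensional families. Pimentel-Alarcón et al. (2015) characterize the patterns that identify a generic linear subspace, by a count that goes back to Whiteley (1989). Pimentel-Alarcón and Nowak (2016) treat unions of subspaces, Ongie et al. (2021) lift algebraic varieties to subspaces, and Zheng et al. (2026) align noisy low-rank blocks. Rates for smooth manifolds are known when the data are complete (Aamari and Levrard, 2019).

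This article has three main results. First, we find the minimax rate of imputation for general patterns and arbitrary pattern sizes, which tells exactly when incomplete subjects improve the rate. It is attained by searching for cliques in the graph underlying SSI. Second, we show that missingness completely at random (MCAR) within unknown strata is worth exactly as much as one more variable observed for everyone. This goes past the limit of every argument based on the projections of the surface alone. Third, under MCAR we estimate the joint distribution consistently up to this larger threshold.

Section 2 presents the method and the theorems, Section 3 evaluates them on three designs, and Section 4 lists open questions. Conditions and proofs are in the supplementary material.

## 2. IMPUTATION ON AN UNKNOWN SURFACE

We first define the strength of the patterns. We then treat arbitrary mechanisms, stratified mechanisms, and estimation of the joint distribution.

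### *2.1. The model and the strength of the patterns*

Let $X\in\mathbb R^p$ collect all variables, including any response, and let $D_1,\dots,D_M\subset\{1,\dots,p\}$ be the patterns. A subject with pattern label $R=l$ reveals $X_{D_l}$. We assume that
$$X=f(Z),\qquad Z\in K=[0,1]^d,$$
where the map $f$ is unknown and the factor $Z$ is unobserved. We fix a pattern $m$ and a variable $j\notin D_m$, and call $(m,j)$ the entry to be imputed.

For a family $F\subset\{1,\dots,M\}$, put $V(F)=\bigcup_{l\in F}D_l$. The *strength* of $F$ and that of the entry are
$$\sigma(F)=\min_{B_1,\dots,B_k}\frac{\sum_{b=1}^k|V(B_b)|-|V(F)|}{k-1},\qquad \sigma_{mj}=\max\{\sigma(F):m\in F,\ j\in V(F)\}.\tag{2.1}$$
The minimum is over partitions of $F$ into $k\ge2$ blocks, and a single pattern has strength $\infty$. The numerator counts the equations that $k$ subjects, one per block, must satisfy to agree on their shared variables. If one subject is held fixed, there are $d(k-1)$ unknowns. Adding a variable to every pattern adds one to the strength. The ratio in (2.1) extends the strength of a graph (Cunningham, 1985) and is a case of the multivariate mutual information of Chan et al. (2015).

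Special surfaces must be excluded, and we do so as in Sauer et al. (1991). Put $r=2Md$. Let $P_\theta:\mathbb R^d\to\mathbb R^p$ be the polynomial map of degree at most $M(r+1)$ with coefficients $\theta$. A statement holds for *almost every* $f$ in a class if, for every $f^0$ in the class, it holds for $f=f^0+P_\theta$ for Lebesgue almost every $\theta$. Our exceptional sets do not depend on the mechanism.

### *2.2. Clique imputation under arbitrary mechanisms*

Suppose that pattern $l$ supplies $n_l$ records $X_{li}=f_{D_l}(Z_{li})$, where $Z_{li}$ has density $\mu_l$. The densities are unrelated, so the pattern may depend on $X$ in any way consistent with positivity. For an integer smoothness $s\ge1$ and $y\in\mathbb R^{D_l}$, define
$$\delta_l(y)=\min_{\sum_iw_i=1}\Big\{\sum_{1\le|\alpha|<s}\Big|\sum_iw_i(X_{li}-y)^\alpha\Big|+\sum_i|w_i|\,\|X_{li}-y\|^s\Big\},\tag{2.2}$$
where $\alpha$ runs over multi-indices. This linear program measures how well the records of pattern $l$ reproduce $y$. Similar weights appear in Davydov and Schaback (2018).

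Consider a subject of pattern $m$ with factor $z_0$. Its *clique imputation* $\hat X$ is any point that minimizes, to within 1,
$$\max_{l\ne m}\ n_l^{s/d}\,\delta_l(x_{D_l})\quad\text{subject to}\quad x_{D_m}=f_{D_m}(z_0).\tag{2.3}$$
For $s=1$, $\delta_l$ is the distance to the nearest record. Then (2.3) selects one donor from each pattern so that the donors and the recipient nearly agree on all commonly observed variables.

The effective sample size of the entry is
$$N=\max\Big\{\min_{l\in F\setminus\{m\}}n_l:\ m\in F,\ j\in V(F),\ \sigma(F)\ge d\Big\},\tag{2.4}$$
with $N=1$ if there is no such $F$. Let $\mathcal M_\eta$ consist of the models $(f',\mu_1,\dots,\mu_M)$ that satisfy Condition (C2) and $\|f'-f\|_{C^s}\le\eta$.

**Theorem 1.** *Under Conditions (C1) and (C2) of Appendix A, the following hold for almost every $f\in C^s$ and almost every $z_0\in K$.*

*(a) If $d<\sigma_{mj}$, there is $\eta>0$ such that*
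$$\lim_{\lambda\to\infty}\ \limsup_{\min_ln_l\to\infty}\ \sup_{\mathcal M_\eta}P\big(|\hat X_j-f'_j(z_0)|>\lambda N^{-s/d}\big)=0.$$

*(b) For every $\eta>0$ there is $c>0$ such that, for all sample sizes and every estimator $\tilde X_j$,*
$$\sup_{\mathcal M_\eta}P\big(|\tilde X_j-f'_j(z_0)|\ge cN^{-s/d}\big)\ge1/4.$$
*If $d>\sigma_{mj}$, two fixed models in $\mathcal M_\eta$ have the same observed-data distribution and different values of the entry, so no estimator is consistent.*

Thus (2.3) attains the local minimax rate without being told which family attains (2.4). Note that (a) requires a strict inequality, whereas (2.4) does not. A family of strength above $d$ excludes false matches, however slowly its samples grow. A family of strength at least $d$ then determines the accuracy.

**Remark 1:** At $d=\sigma_{mj}$ the donors may agree in several isolated ways, and (2.3) can then fail. This happens for $d=1$ when two files share one variable that is not monotone in $Z$.

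### *2.3. Identification under stratified mechanisms*

A *stratified model* $(U,f,q)$ consists of an open set $U\subset\mathbb R^d$, a $C^r$ map $f:U\to\mathbb R^p$, and a joint density $q_l(z)$ of $(Z,R)$ on $U\times\{1,\dots,M\}$. We require that each $f_{D_l}$ is one-to-one outside a null set, and that each $q_l$ is positive and takes countably many values.

The first requirement says that each pattern determines the factor. It holds for almost every $f$ on $K$ when $|D_l|>d$. The second says that the data are MCAR within countably many unknown strata. It covers MCAR, and also response probabilities that jump at thresholds of unobserved variables. A smooth positive factor density can be absorbed into $f$.

The entry $(m,j)$ is *identified* at a stratified model if there is a single function $h$ such that $X_j=h(X_{D_m})$ almost surely in every stratified model with the same observed-data distribution.

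**Theorem 2.** *Under Conditions (C1) and (C3) of Appendix A, the following hold.*

*(a) If $d<\sigma_{mj}+1$, then for almost every $f\in C^\infty$ and every $q$, the entry is identified.*

*(b) If $d\ge\sigma_{mj}+1$, then for almost every real-analytic $f$ and every $q$, the entry is not identified.*

*(c) Suppose that the patterns split into $B_1\ni m$ and $B_2$, with $j\notin V(B_1)$ and $|V(B_1)\cap V(B_2)|<d$. Then for almost every $f\in C^\infty$, identification fails even among MCAR models.*

To see where the extra dimension comes from, note that a competing model matches the factors of different patterns through maps with $d$ unknown components each. Every shared variable imposes equations on these maps. A stratified mechanism imposes one more equation per map, because the Jacobian determinant must be constant on strata.

**Remark 2:** Part (a) applies in particular to MCAR. The competing model in (b) uses infinitely many smooth pieces and strata. For pure MCAR, we prove necessity only for the designs in (c).

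### *2.4. Estimation of the joint distribution*

Now take $n$ independent subjects with $X=f(Z)+\varepsilon$. Here $Z$ is uniform on $K$, $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ known and possibly zero, and $Z$, $\varepsilon$ and $R$ are independent. Let $P_l^g$ be the distribution of $g_{D_l}(Z)+\varepsilon_{D_l}$, let $\hat P_l$ be the empirical distribution in pattern $l$, and let $L$ be the Lévy distance. Define
$$I(g)=\|g\|_{C^{r+1}}+\sum_l\int_K\sup_{z'\in K\setminus\{z\}}\frac{\|z-z'\|}{\|g_{D_l}(z)-g_{D_l}(z')\|^{1/2}}\,dz .$$
Let $\hat f$ minimize $\sum_lL(\hat P_l,P_l^g)+n^{-1/2}I(g)$ to within $n^{-1/2}$.

**Theorem 3.** *Suppose that Conditions (C1) and (C3) hold and that $d<\sigma(\{1,\dots,M\})+1$. For almost every $f\in C^\infty$, the distribution of $\hat f(Z)$ converges weakly, in probability, to that of $f(Z)$. When $\Sigma=0$, the point of $\hat f(K)$ closest to a subject in its observed coordinates is a consistent imputation for almost every value of its factor.*

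## 3. ILLUSTRATIVE DESIGNS

**Two files.** Here $\sigma=|D_1\cap D_2|$. Under MCAR, with more than $d$ variables in each file, Theorem 2 shows that $d$ common variables are necessary and sufficient. Now let the mechanism be arbitrary, and let both files have $n$ subjects and exactly $d$ common variables. Add $n_0\le n$ complete cases. By Theorem 1 the rate is $n^{-s/d}$, however slowly $n_0\to\infty$. The complete cases alone give only $n_0^{-s/d}$.

**Files with one variable in common.** Let every pair among $M$ files share one variable that no other file has, and let each file also have variables of its own. A partition into $k$ blocks separates at least $(k-1)(M-k/2)$ pairs, with equality for $k=M$. Hence every missing entry has strength $M/2$. Thus $2d+1$ files permit imputation under any positive mechanism, although two subjects from different files can be compared on only one variable. With three files and $d=2$, imputation is impossible under an arbitrary mechanism and possible under MCAR.

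**The patterns simulated by Lan et al. (2022).** There are three blocks of three variables, and two variables, including the response, that are always observed. Take $n_0$ complete cases and $n\ge n_0$ subjects in each other pattern, and consider a subject who lacks one block. The three patterns that lack one block have strength $(24-11)/2=6.5$, and the complete cases raise the strength of the entry to 8. The minimax rate is $n^{-s/d}$ for $d\le6$ and $n_0^{-s/7}$ for $d=7$. Under MCAR, those three patterns alone give consistency at $d=7$.

## 4. CONCLUDING REMARKS

For data on a smooth surface, the strength of the patterns determines whether imputation is possible, which subjects improve its rate, and what is gained from a stratified mechanism. Four questions remain. The first is whether $\sigma+1$ is the threshold under pure MCAR for every design. The second is the optimal rate in Theorem 3. The third is adaptation to unknown $d$ and $s$. The fourth is efficient computation, since both of our estimators solve nonconvex problems.

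## SUPPLEMENTARY MATERIAL

Appendix A states the conditions, Appendix B contains four lemmas, and Appendices C–E prove Theorems 1–3.

### *Appendix A: Technical Conditions*

Smooth and analytic maps on $K$ are understood to be restrictions of such maps on a neighborhood of $K$.

**(C1)** We have $p>d\ge1$, every variable belongs to some pattern, and $j\notin D_m$.

**(C2)** The map $f$ is $C^s$. The $Z_{li}$ are independent, with densities satisfying $\kappa^{-1}\le\mu_l\le\kappa$ on $K$ for a fixed $\kappa>1$.

**(C3)** Every $|D_l|>d$. The true model has $U=(0,1)^d$ and $f\in C^\infty(K)$, and each $q_l$ is positive and takes countably many values.

Condition (C2) is a positivity condition and assumes no smoothness of the mechanism. In Theorem 3, $q_l$ is the constant $P(R=l)$.

### *Appendix B: Four Lemmas*

The *excess* of sets $V_1,\dots,V_k$ is $\sum_b|V_b|-|\bigcup_bV_b|$. It equals $\sum_v(k_v-1)_+$, where $k_v$ is the number of sets containing $v$, so it cannot grow when the sets shrink. The sets are *$c$-sparse* if any $t\ge1$ of them have excess at most $c(t-1)$. They are *strictly* $c$-sparse if this inequality is strict for $t\ge2$.

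**Lemma 1.** *Let $c\ge0$. Every family of patterns has (a) a partition into blocks $B_b$ of strength above $c$ with the $V(B_b)$ $c$-sparse, and (b) a partition into blocks of strength at least $c$ with the $V(B_b)$ strictly $c$-sparse.*

*Proof.* Minimize $\sum_b(|V(B_b)|-c)$ over all partitions. Splitting a block into $t$ parts of excess $E$ changes the sum by $E-c(t-1)$, and merging $t$ blocks has the opposite effect. A minimizer with the most blocks gives (a), and one with the fewest gives (b). ∎

The next lemma is essentially the linear theory of Whiteley (1989) and Pimentel-Alarcón et al. (2015). We include a proof. Put $a_0=(1,0,\dots,0)^\top\in\mathbb R^d$.

**Lemma 2.** *For almost all $a_1,\dots,a_p\in\mathbb R^d$, any $d$ of $a_0,\dots,a_p$ are linearly independent, and the following hold.*

*(a) If $V_1,\dots,V_k\subset\{0,\dots,p\}$ are $d$-sparse, then $(u,\xi_1,\dots,\xi_k)\mapsto(a_v^\top\xi_b-u_v)_{b\le k,\,v\in V_b}$ is onto, even under the constraint $\xi_1=0$.*

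*(b) If $\sigma(F)\ge d$ and $a_v^\top\xi_l=u_v$ for all $l\in F$ and $v\in D_l$, then all the $\xi_l$ are equal.*

*Proof.* (a) Subtracting $\xi_1$ from each $\xi_b$ and $a_v^\top\xi_1$ from $u_v$ preserves the image, so the constraint is harmless. Let $\mathcal N_b$ be the space of linear relations among the $a_v$, $v\in V_b$. The map is onto exactly when the sum of the $\mathcal N_b$ is direct. Being onto is a Zariski open condition, so one example suffices.

Let $\Lambda$ have $(|V_b|-d)_+$ rows for each $b$, with algebraically independent entries in the columns $V_b$ and zeros elsewhere. By sparsity, any $t\ge1$ rows meet at least $t+d$ columns. By Hall's theorem, $\Lambda$ keeps full row rank after any $d$ columns are deleted. Hence $\ker\Lambda$ projects onto any $d$ coordinates.

Take $d$ generic vectors of $\ker\Lambda$ as the columns of a matrix with rows $a_v^\top$. Any $d$ of these rows are independent, and a change of basis gives the prescribed $a_0$. Then $\dim\mathcal N_b=(|V_b|-d)_+$, so $\mathcal N_b$ is spanned by its rows of $\Lambda$. The sum is therefore direct.

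(b) We may assume $|F|\ge2$, so that $|D_l|\ge d$ for $l\in F$. Take a maximal $d$-sparse collection $\mathcal C$ of $(d+1)$-sets, each contained in some $D_l$ with $l\in F$. A set $W$ with $|W|\ge d$ contains at most $|W|-d$ members of $\mathcal C$. Call $W$ *tight* if equality holds.

By inclusion and exclusion, two tight sets with at least $d$ common elements have a tight union. Every $d$-set is tight. By maximality, every $(d+1)$-subset of $D_l$ lies in a tight set. Exchanging one element at a time shows that $D_l$ lies in a tight set, and hence in a unique maximal one.

These maximal sets $W_1,\dots,W_k$ partition $F$ into blocks $B_b$, and any two of them share fewer than $d$ elements. Therefore
$$|\mathcal C|\ge\sum_b(|W_b|-d)\ge\sum_b(|V(B_b)|-d)\ge|V(F)|-d .$$
By (a), the relations supported on the members of $\mathcal C$ are independent, so they span all relations among the $a_v$, $v\in V(F)$. The vector $u$ satisfies each of them. Thus $u_v=a_v^\top\xi$ on $V(F)$ for a single $\xi$, and $\xi_l=\xi$ because $|D_l|\ge d$. ∎

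We use the following case of parametric transversality (Golubitsky and Guillemin, 1973).

**(T)** *Let $\mathcal T$ be a manifold of dimension less than $e$. Let $\Psi(\theta,\tau)\in\mathbb R^e$ be $C^1$ and, for each $\tau\in\mathcal T$, an affine surjection in $\theta$. Then $\Psi(\theta,\cdot)$ has no zero for almost every $\theta$.*

Indeed, the zero set of $\Psi$ is a $C^1$ manifold of dimension less than $\dim\theta$, so its projection is null.

We also note that the Taylor polynomials of order $r$ of $P_\theta$ at $k\le M$ distinct points can be prescribed freely. To prescribe them at one point, multiply polynomials of degree $r$ by the $(r+1)$-th powers of $k-1$ affine functions, each vanishing at one of the other points and not at this one.

A *clique* for a family $G$ is a tuple $(z_l)_{l\in G}$ in $K$ with $f_v(z_l)=f_v(z_{l'})$ whenever $v\in D_l\cap D_{l'}$. An interior point $z_0$ is *regular* if:

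- (i) the vectors $a_v=\nabla f_v(z_0)$ satisfy the conclusions of Lemma 2;
- (ii) whenever $|D_l|>d$, no other point of $K$ has the same image as $z_0$ under $f_{D_l}$;
- (iii) whenever $\sigma(G)>d$, every clique for $G$ that contains $z_0$ is constant.

**Lemma 3.** *For almost every $f\in C^1$, almost every $z_0$ is regular.*

*Proof.* Fix $z_0$. Property (i) holds for almost every $\theta$, since $\theta\mapsto Df(z_0)$ is an affine surjection. Property (ii) follows from (T), with $d$ unknowns and $|D_l|$ equations.

A nonconstant clique partitions $G$ into $k\ge2$ blocks with distinct points, one of which is $z_0$. There are $d(k-1)$ unknowns. The number of equations is the excess of the $V(B_b)$, which exceeds $d(k-1)$. Hence (T) gives (iii). The exceptional pairs $(\theta,z_0)$ form a Borel set, since (ii) and (iii) fail on countable unions of compact sets. Fubini's theorem completes the proof. ∎

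**Lemma 4.** *Let $z_0$ be regular and $f\in C^s$. Let $j\notin V(B_1)$, and let $V(B_1)\cup\{j\},V(B_2),\dots,V(B_k)$ be $d$-sparse. Then there are $C^s$ maps $H(z,t)\in\mathbb R^p$ and $\Phi_b(z,t)\in\mathbb R^d$, defined near $(z_0,0)$ and analytic if $f$ is, such that*
$$H_v=f_v\circ\Phi_b\ \ (v\in V(B_b)),\qquad \Phi_1(z,t)=z,\qquad H_j(z,t)=f_j(z)+t_1,$$
*with $H(z,0)=f(z)$ and $\Phi_b(z,0)=z$. Every solution of $a_v^\top\xi_b=u_v$ $(v\in V(B_b))$ with $\xi_1=0$ is the derivative of $(H,\Phi_1,\dots,\Phi_k)$ at $(z_0,0)$ in some direction of $t$.*

*Proof.* Treat $z_1=z$ as a parameter. Consider the functions $f_v(z_b)-x_v$, for $v\in V(B_b)$, and $t_1=x_j-f_j(z)$. By Lemma 2(a), their differentials in $(x,z_2,\dots,z_k)$ are independent at $(f(z_0),z_0,\dots,z_0)$. Complete them to a coordinate system by linear functions $t_2,t_3,\dots$ of $(x-f(z),z_2-z,\dots,z_k-z)$. Set all $f_v(z_b)-x_v$ to zero, and solve for $x=H$ and $z_b=\Phi_b$ by the implicit function theorem. The last assertion follows because the Jacobian is invertible. ∎

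### *Appendix C: Proof of Theorem 1*

Fix a regular $z_0$. All stochastic orders below are uniform over $\mathcal M_\eta$. We prove (a) in four steps.

**Step 1: The criterion at the truth.** Fix a minimal interpolation set for polynomials of degree less than $s$. Surround its points by small disjoint balls, so that any choice of one point per ball has bounded Lagrange weights at the origin. Scale the balls by $h=(\lambda/n_l)^{1/d}$ and translate them by $z_0$.

For large $n_l$, each ball contains some $Z_{li}$ with probability at least $1-Ce^{-c\lambda}$. On this event, Taylor's formula gives $|\sum_iw_ig(Z_{li})-g(z_0)|\le C\|g\|_{C^s}h^s$ for the Lagrange weights. Apply this to $g=(f'_{D_l}-f'_{D_l}(z_0))^\alpha$. The last term of (2.2) is also $O(h^s)$. Hence (2.3) is $O_p(1)$ at $x=f'(z_0)$, and so
$$\delta_l(\hat X_{D_l})=O_p(n_l^{-s/d})\qquad(l\ne m).\tag{C.1}$$

**Step 2: The choice of families.** Partition all patterns by Lemma 1(a) with $c=d$, and let $G$ be the block containing $m$. By sparsity, a family of strength above $d$ cannot meet two blocks. Since $\sigma_{mj}>d$, it follows that $j\in V(G)$.

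We claim that (2.4) is attained by a subfamily of $G$. Let $F$ attain it, and let $F_1=F\cap G,F_2,\dots,F_k$ be its nonempty intersections with the blocks. Put $W=V(F)\cap V(G)$, which contains $j$ and $V(F_1)$. Sparsity gives
$$|W|+\sum_{b\ge2}|V(F_b)|-|V(F)|\le d(k-1).$$
For any partition $Q_1,\dots,Q_t$ of $F_1$, the bound $\sigma(F)\ge d$ gives
$$\sum_i|V(Q_i)|+\sum_{b\ge2}|V(F_b)|-|V(F)|\ge d(t+k-2).$$
Thus $\sum_i|V(Q_i)|-|W|\ge d(t-1)$. The case $t=1$ gives $V(F_1)=W$, and the other cases give $\sigma(F_1)\ge d$. We may therefore replace $F$ by $F_1\subset G$. There are finitely many families, so the constants below can be chosen independently of $F$.

**Step 3: Localization.** Put $S'_l=f'_{D_l}(K)$. Since $\sum_i|w_i|\ge1$, we have $\delta_l(y)\ge\operatorname{dist}(y,S'_l)^s$. By (C.1) there are $z_l\in K$, with $z_m=z_0$, such that $\hat X_{D_l}-f'_{D_l}(z_l)=o_p(1)$. These points satisfy the clique equations of $f$ up to $2\eta+o_p(1)$. Fix $\rho>0$. By (iii) and compactness, if $\eta$ is small, then with probability tending to one $\|z_l-z_0\|\le\rho$ for all $l\in G$.

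**Step 4: The rate.** If a $C^s$ function $\varphi$ vanishes on $S'_l$, then expanding $\sum_iw_i\varphi(X_{li})=0$ about $y$ gives
$$|\varphi(y)|\le C\|\varphi\|_{C^s}\,\delta_l(y).\tag{C.2}$$

Let $l\in F\setminus\{m\}$. Then $|D_l|>d$, because $l\in G$. Choose $J\subset D_l$ with $|J|=d$. By (i), for small $\eta$ the map $f'_J$ has a local inverse $g$ on a fixed neighborhood of $f_J(z_0)$, with bounded $C^s$ norm. By (ii), there is a fixed neighborhood $O$ of $f_{D_l}(z_0)$ in which every $y\in S'_l$ equals $f'_{D_l}(g(y_J))$.

Let $\chi$ be a smooth cutoff supported in $O$ and equal to one near $f_{D_l}(z_0)$. Apply (C.2) to the coordinates of $\chi(y)\{y-f'_{D_l}(g(y_J))\}$. For small $\rho$ and $\eta$, with probability tending to one the point $\zeta_l=g(\hat X_J)$ is within $2\rho$ of $z_0$, and
$$\hat X_{D_l}-f'_{D_l}(\zeta_l)=O_p(N^{-s/d}).$$

Put $u=\hat X-f'(z_0)$, $\xi_l=\zeta_l-z_0$ and $\xi_m=0$. Then
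$$|a_v^\top\xi_l-u_v|\le O_p(N^{-s/d})+\epsilon\|\xi_l\|\qquad(l\in F,\ v\in D_l),$$
where $\epsilon\to0$ as $\rho,\eta\to0$. By Lemma 2(b), the linear map inside the absolute value is injective in $(u_{V(F)},\xi)$ when $\xi_m=0$. For small $\epsilon$ the last term can be absorbed, and $u_j=O_p(N^{-s/d})$. This proves (a).

**The lower bound.** Let $\mathcal A=\{m\}\cup\{l:n_l>N\}$. If $d>\sigma_{mj}$, let $\mathcal A$ instead contain all patterns. Partition $\mathcal A$ by Lemma 1(b) with $c=d$, and let $m\in B_1$. By (2.4), $j\notin V(B_1)$. Strict sparsity shows that Lemma 4 applies.

Let $\chi$ be smooth and compactly supported in the open unit ball, with $\chi(0)=1$. Put
$$h=c_2N^{-1/d},\qquad t(z)=\big(c_1h^s\chi((z-z_0)/h),0,\dots,0\big).$$
On the ball of radius $h$ about $z_0$, set $f'(z)=H(z,t(z))$ and $\phi_b(z)=\Phi_b(z,t(z))$. Elsewhere set $f'=f$ and $\phi_b(z)=z$.

We have $\|t\|_{C^s}\le Cc_1$, and the derivatives of $H$ and $\Phi_b$ up to order $s$ are uniformly continuous near $(z_0,0)$. Hence $f'\to f$ in $C^s$ and $\phi_b\to\mathrm{id}$ in $C^1$ as $c_1\to0$, uniformly in $h$. In particular, each $\phi_b$ is a diffeomorphism of $K$.

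The first model is $f$ with uniform densities. The second is $f'$ with $\mu_l=\det D\phi_b$ for $l\in B_b$ and uniform densities outside $\mathcal A$. Both lie in $\mathcal M_\eta$ for small $c_1$.

For $l\in B_b$ we have $f'_{D_l}=f_{D_l}\circ\phi_b$, so the records have the same distribution in both models. The recipient's record is also the same, since $\phi_1=\mathrm{id}$. The other records can be coupled to agree unless a factor falls in the ball. This has probability at most $CMNh^d\le1/2$ for small $c_2$. The two targets differ by $c_1h^s$, so every estimator errs by at least $c_1h^s/2$ with probability at least $1/4$ in one of the models. If $d>\sigma_{mj}$, there are no other records and $h$ is fixed. ∎

### *Appendix D: Proof of Theorem 2*

**Part (a).** Choose $G\ni m$ with $j\in V(G)$ and $\sigma(G)>d-1$. An *$r$-jet* is a Taylor polynomial of order $r$.

*Step 1: A configuration that almost never occurs.* Fix a partition $B_1,\dots,B_k$ of $G$ with $k\ge2$. The excess $E$ of the $V(B_b)$ is at least $(d-1)(k-1)+1$. Put $\nu_r=\binom{r+d}{d}$.

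Let $\mathcal T$ consist of an interior point $y_1$ and $r$-jets $\psi_2,\dots,\psi_k$ at $y_1$ of maps into $\mathbb R^d$. With $\psi_1=\mathrm{id}$, we impose two requirements. The values $\psi_b(y_1)$ are distinct interior points of $K$. Each $\det D\psi_b$ agrees with a nonzero constant to order $r-1$.

The $(r-1)$-jet of $\det D\psi$ is a submersive function of an invertible $r$-jet $\psi$. Indeed, its derivative along $\psi\circ(\mathrm{id}+\epsilon w)$ is the jet of $\operatorname{div}(w\det D\psi)$. This is arbitrary, even for $w(y_1)=0$, as one sees by integrating in the first coordinate. Hence $\mathcal T$ is a manifold, and
$$\dim\mathcal T=d+(k-1)(d\nu_r-\nu_{r-1}+1).$$

Consider the condition
$$f_v\circ\psi_b\ \text{and}\ f_v\circ\psi_{b'}\ \text{have the same $r$-jet at $y_1$ whenever}\ v\in V(B_b)\cap V(B_{b'}).\tag{D.1}$$
It amounts to $E\nu_r$ equations. They are affine and onto in $\theta$, because the jets of $f$ at distinct points are free and composition with an invertible jet is a linear bijection. Since $\nu_r-\nu_{r-1}=d\nu_r/(r+d)$ and $r=2Md$,
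$$E\nu_r-\dim\mathcal T\ \ge\ \nu_r\Big(1-\frac{(k-1)d}{r+d}\Big)-(d+k-1)\ >\ Md-(d+M-1)\ \ge\ 0 .$$
By (T), for almost every $f$ no partition admits a solution of (D.1). Fix such an $f$ for which Lemma 3 also holds.

*Step 2: A competing model gives maps with locally constant Jacobian jets.* Let $(U,f',q')$ have the same observed-data distribution as the true model. Since $q'_l>0$ and $f'$ is continuous, $f'_{D_l}$ maps $U$ into $f_{D_l}(K)$. It maps almost every $u$ to the image of a regular point. Near such an image, $f_{D_l}(K)$ is a single embedded sheet, by (i) and (ii). Therefore $\phi_l=f_{D_l}^{-1}\circ f'_{D_l}$ is defined and $C^r$ on an open subset of $U$ of full measure.

The map $\phi_l$ is one-to-one outside a null set and carries $q'_l(u)\,du$ to $q_l(z)\,dz$. The area formula gives
$$q_l(\phi_l(u))\,|\det D\phi_l(u)|=q'_l(u)\quad\text{almost everywhere}.$$
So, outside a null set, $\det D\phi_l$ takes countably many values, all nonzero.

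The gradient of a $C^1$ function vanishes almost everywhere on each of its level sets. Applying this repeatedly, we find that almost every $u$ has two properties. First, each $\det D\phi_l$ agrees with a nonzero constant to order $r-1$ at $u$. Second, if $\phi_l(u)=\phi_{l'}(u)$, then $\phi_l$ and $\phi_{l'}$ have the same $r$-jet at $u$.

*Step 3: Conclusion.* Take such a $u$, and partition $G$ according to the values $\phi_l(u)$. Suppose that there are $k\ge2$ blocks. Choose $l_b\in B_b$, and put $\psi_b=\phi_{l_b}\circ\phi_{l_1}^{-1}$ near $y_1=\phi_{l_1}(u)$. The jets of these maps define a point of $\mathcal T$. For $v\in V(B_b)$, the $r$-jet of $f_v\circ\psi_b$ is that of $f'_v\circ\phi_{l_1}^{-1}$, which does not depend on $b$. This solves (D.1), a contradiction.

Hence the $\phi_l(u)$, $l\in G$, coincide. Since $j\in V(G)$, we obtain $f'_j=f_j\circ f_{D_m}^{-1}\circ f'_{D_m}$ almost everywhere. This proves (a).

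**Part (b).** Fix a regular $z_0$. Partition all patterns by Lemma 1(a) with $c=d-1$, and let $m\in B_1$. Since $\sigma_{mj}\le d-1$, we have $j\notin V(B_1)$, and so $k\ge2$. The $V(B_b)$ are $(d-1)$-sparse, so Lemma 4 applies and gives analytic $H$ and $\Phi_b$. For a function $t(z)$, the map $z\mapsto\Phi_b(z,t(z))$ has Jacobian determinant
$$\Delta_b(z,t,Dt)=\det(\partial_z\Phi_b+\partial_t\Phi_b\,Dt).$$

*Step 1: Local solutions.* We claim that every 1-jet $(z^*,t^*,Dt^*)$ close enough to $(z_0,0,0)$ is attained by an analytic function $t$, defined near $z^*$, along which all the $\Delta_b$ are constant.

At $z=z_0$, $t=0$ and $Dt=\tau a_0^\top$, we have $\Delta_b=1+a_0^\top\xi_b$, where $\xi_b=\partial_t\Phi_b\,\tau$. The sets $V(B_b)\cup\{0\}$ are $d$-sparse. By Lemma 2(a), the numbers $a_0^\top\xi_2,\dots,a_0^\top\xi_k$ can be prescribed freely among the solutions of $a_v^\top\xi_b=u_v$ $(v\in V(B_b))$ with $\xi_1=0$. By Lemma 4, each such solution comes from some $\tau$. Thus $(\Delta_2,\dots,\Delta_k)$ has rank $k-1$ as a function of $\partial_1t$.

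Choose $k-1$ components $\bar t$ of $t$ that give an invertible minor. Take the other components to be affine with the prescribed jet. By the analytic implicit function theorem, the equations $\Delta_b=\Delta_b(z^*,t^*,Dt^*)$ take the form
$$\partial_1\bar t=\Theta(z,\bar t,\partial_2\bar t,\dots,\partial_d\bar t)$$
with $\Theta$ analytic. The Cauchy–Kovalevskaya theorem states that such a system has a local analytic solution for analytic data on the hyperplane through $z^*$ orthogonal to $a_0$. Affine data with the prescribed jet prove the claim.

*Step 2: Exhaustion.* We patch the local solutions in the manner of Alberti (1991). Let $O_0$ be a small open ball about $z_0$. Start from a smooth function $t^{(0)}$, compactly supported in $O_0$ and small in $C^1$, with $t_1^{(0)}(z_0)\ne0$. Fix a much smaller $\epsilon>0$.

Suppose that a smooth $t^{(i)}$ and an open set $O_i\subset O_0$ are given. For $z^*\in O_i$, let $\tilde t$ be a local solution with the same 1-jet as $t^{(i)}$ at $z^*$. On the ball of radius $h$ about $z^*$, replace $t^{(i)}$ by
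$$t^{(i)}+\chi((z-z^*)/h)\,(\tilde t-t^{(i)}).$$
Here $\chi$ is smooth, compactly supported in the open unit ball, and equal to one on the ball of radius $1/2$. The change is $O(h)$ in $C^1$, so it is at most $2^{-i}\epsilon$ for all small $h$.

By Vitali's covering theorem, finitely many disjoint balls of this kind, contained in $O_i$, cover half of its volume. Make the replacement on each of them to obtain $t^{(i+1)}$. Remove the closed concentric balls of half the radius to obtain $O_{i+1}$. Then $|O_{i+1}|\le(1-2^{-d-1})|O_i|$. The total change is at most $2\epsilon$, so Step 1 remains applicable throughout.

The $t^{(i)}$ converge in $C^1$ to a small function $t$ with $t_1(z_0)\ne0$. Let $U$ be the union of the interiors of the removed balls and the interior of $K\setminus O_0$. This is an open set of full measure in $K$. On each removed ball, $t$ is analytic and the $\Delta_b$ are constant.

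*Step 3: The competing model.* Set $f'(z)=H(z,t(z))$ and $\phi_b(z)=\Phi_b(z,t(z))$ on $O_0$, and $f'=f$ and $\phi_b=\mathrm{id}$ elsewhere. Each $\phi_b$ is a $C^1$ diffeomorphism of $K$. For $l\in B_b$, put $q'_l=(q_l\circ\phi_b)\det D\phi_b$, which takes countably many values on $U$. Since $f'_{D_l}=f_{D_l}\circ\phi_b$, the triple $(U,f',q')$ is a stratified model with the same observed-data distribution. However, $f'_{D_m}=f_{D_m}$, while $f'_j=f_j+t_1$ differs from $f_j$ near $z_0$. This proves (b).

**Part (c).** Near a regular point, use $d$ of the $f_v$ as coordinates, with the shared variables among the first $d-1$ and with $f_j$ last. Replace the last coordinate by the integral, along it, of the density of Lebesgue measure in these coordinates. The new coordinates preserve volume. Let $\phi$ reflect the last coordinate inside a small coordinate box, and let it be the identity elsewhere.

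The map $\phi$ preserves volume and the shared variables, and it changes $f_j$ almost everywhere in the box. Put $f'_v=f_v$ on $V(B_1)$ and $f'_v=f_v\circ\phi$ on $V(B_2)$, and remove the boundary of the box from $U$. With the same constants $q_l$, this is an MCAR model with the same observed-data distribution and a different entry. ∎

### *Appendix E: Proof of Theorem 3*

We first show that $I(f)<\infty$ for almost every $f$. Fix $z$ and $l$, and let $\theta$ be uniform on a ball, so that $f$ has a bounded Lipschitz constant. For $\epsilon\le\rho$, the shell $\{z'\in K:\rho<\|z'-z\|\le2\rho\}$ has an $\epsilon$-net of size $O((\rho/\epsilon)^d)$. At each net point, the linear coefficients of $P_\theta$ give
$$P\big(\|f_{D_l}(z')-f_{D_l}(z)\|\le C\epsilon\big)=O\big((\epsilon/\rho)^{d+1}\big).$$
Hence $\|f_{D_l}(z')-f_{D_l}(z)\|\le\epsilon$ somewhere in the shell with probability $O(\epsilon/\rho)$. This bound is trivial for $\epsilon>\rho$. Take $\epsilon=4\rho^2/\lambda^2$ and sum over dyadic $\rho$. The supremum in $I(f)$ then exceeds $\lambda$ with probability $O(\lambda^{-2})$, uniformly in $z$. Its integral has finite mean, as required.

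The Lévy distance is at most the Kolmogorov distance, so the criterion is $O_p(n^{-1/2})$ at $g=f$. Therefore $I(\hat f)=O_p(1)$ and $L(P_l^{\hat f},P_l^f)\to0$ in probability. It now suffices to treat a deterministic sequence $g_n$ with $I(g_n)$ bounded and $P_l^{g_n}\to P_l^f$ for every $l$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in $C^r$ to some $g$. By Fatou's lemma, the integrals in $I(g)$ are finite, so each $g_{D_l}$ is one-to-one outside a null set. Moreover, $P_l^g=P_l^f$. A Gaussian characteristic function has no zeros, so $g_{D_l}(Z)$ and $f_{D_l}(Z)$ have the same distribution.

Every missing entry has strength above $d-1$. By Theorem 2(a), $g(Z)$ and $f(Z)$ therefore have the same distribution, which proves the first assertion. Their supports also agree, so $g_n(K)\to f(K)$ in Hausdorff distance. For regular $z_0$, property (ii) shows that $f(z_0)$ is the only point of $f(K)$ with the subject's observed coordinates. Compactness gives the second assertion. ∎
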